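# BICRITERIA APPROXIMATION OF THE LAGRANGEAN BOUNDS FOR MULTICOMMODITY CAPACITATED NETWORK DESIGN IN ALMOST-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gendron and Crainic showed that, for the strong and the extended formulations of fixed charge multicommodity capacitated network design, three Lagrangean duals have the same value as the continuous relaxation. We prove a quantitative form of this theorem for feasible instances with integer data. After $\tilde O(1/\varepsilon)$ passes of single-commodity minimum cost flow computations, we obtain multipliers for all three duals and a fractional design. The design costs at most $1+\varepsilon$ times each of the three resulting lower bounds, plus a prescribed $\eta>0$. It may exceed capacities by a factor $1+\varepsilon$ and, in the extended formulation, it meets supplies and demands within a factor $1\pm\varepsilon$. The method is deterministic and takes time $\tilde O(n^{1+o(1)}/\varepsilon)$ on a formulation of size $n$. Here $\tilde O$ hides factors polylogarithmic in $n$, the numerical data, $1/\varepsilon$ and $1/\eta$.

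**Key words:** Multicommodity capacitated network design, Lagrangean relaxation, approximation schemes.

**Résumé**

Nous donnons une version quantitative de l'égalité entre bornes lagrangiennes et relaxation continue en conception de réseau. Pour une instance réalisable à données entières, on obtient en temps presque linéaire, à précision fixée, des multiplicateurs et une solution fractionnaire de valeurs voisines. Une petite violation relative des capacités est permise, ainsi que des offres et des demandes dans la formulation étendue.

**Mots-clés :** Conception de réseau, relaxation lagrangienne, schémas d'approximation.

## 1 Introduction

The useful linear relaxations of fixed charge network design have a linking constraint for every arc and every commodity. They are large, and are therefore often attacked by decomposition. The central result of Gendron and Crainic [11, Propositions 3 and 7] justifies this practice. For the strong and the extended formulations, one may relax the linking constraints, relax flow conservation, or apply Lagrangean decomposition, and the best multipliers always give the linear programming bound. The three duals remain equal when knapsack inequalities are added.

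These equalities do not say how much work is needed to approach the common value. The experiments in [11] show that the question matters: two of the three duals stalled far below it.

We strengthen the equalities to a convergence rate. At fixed accuracy, a polylogarithmic number of passes through the commodities suffices to produce multipliers for the three duals, together with a nearly feasible fractional design of nearly the same value. The dependence on the accuracy is $1/\varepsilon$, up to logarithms. Without knapsack inequalities, the total time is almost linear in the size of the formulation. With monotone knapsack inequalities, the number of passes is the same, but each pass also calls an optimization routine for the knapsack set. We know of no earlier almost-linear bound for the strong or the extended formulation, even for fixed $\varepsilon$. We also show that averaging extreme solutions of the usual flow subproblem can require a number of passes proportional to the number of arcs.

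Section 2 recalls the formulations and reviews earlier work. Section 3 defines the relaxations and states the main result, Proposition 1. Section 4 gives the algorithm and its analysis, and Section 5 concludes.

## 2 Formulations

We put the three formulations of [11] in a common form, then describe the additional inequalities we allow, and finally discuss the literature.

### 2.1 Weak, Strong and Extended Formulations

Let $G=(N,A)$ be a directed network and $P$ a set of commodities. Commodity $p$ has origins $k\in O(p)$ with supplies $o_k^p>0$, and destinations $l\in D(p)$ with demands $d_l^p>0$. Arc $a$ has a fixed cost $f_a$, a total capacity $u_a>0$, routing costs $c_a^p$ and partial capacities $b_a^p$. All data are integers in $[0,U]$. Flow variables with zero partial capacity are deleted.

The *weak formulation* $W$ has flows $0\le x_a^p\le b_a^p$ that satisfy flow conservation, binary variables $y_a$, and the linking constraints $\sum_p x_a^p/u_a\le y_a$. The *strong formulation* $S$ adds $x_a^p/b_a^p\le y_a$.

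The *extended formulation* $E$ writes $x_a^p=\sum_{k,l}w_a^{pkl}$. Here $w^{pkl}$ is a flow from $k\in O(p)$ to $l\in D(p)$, with $0\le w_a^{pkl}\le b_a^p$. As intended in the proof of [11, Proposition 1], it uses no arc entering $k$ or leaving $l$. Its value $q^{pkl}$ satisfies

$$\sum_l q^{pkl}/o_k^p=1,\qquad \sum_k q^{pkl}/d_l^p=1. \tag{1}$$

The linking constraints are those of $S$, together with

$$\sum_l w_a^{pkl}/\min(b_a^p,o_k^p)\le y_a,\qquad \sum_k w_a^{pkl}/\min(b_a^p,d_l^p)\le y_a .$$

From now on, $x$ denotes the vector of flow variables in any of the three cases. Each formulation reads

$$\min\{cx+fy:\ x\in\mathcal F,\ \ \ell_r(x)\le y_a\ \ (a\in A,\ r\in\mathcal R_a),\ \ y\in K\}, \tag{2}$$

where $\mathcal F=\{x: Bx=d,\ 0\le x\le b\}$ and $K=\{0,1\}^A$. The linear forms $\ell_r$ have nonnegative coefficients, and each variable occurs in at most four of them. The capacity constraints of [11] are implied by (2).

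The matrix $B$ is a node-arc incidence matrix. For $E$, the underlying network has one copy of $G$ per triple $(p,k,l)$. The origins of the copies $(p,k,\cdot)$ are merged, and so are the destinations of the copies $(p,\cdot,l)$.

Let $m=|P|$ for $W$ and $S$, and $m=\sum_p|O(p)||D(p)|$ for $E$. The *size* of the formulation is $n=m(|N|+|A|)$.

### 2.2 Knapsack Inequalities

More generally, we allow in (2) any nonempty *monotone* set $K\subseteq\{0,1\}^A$, meaning that opening one more arc in a member of $K$ gives a member of $K$. This covers any system of covering inequalities with nonnegative coefficients, including the knapsack inequalities written out in [11, Sections 2.4 and 4.4].

Let $Co(K)$ be the convex hull of $K$. Raising one coordinate at a time shows that

$$y'\in Co(K),\quad y'\le y\le \mathbf 1\quad\Longrightarrow\quad y\in Co(K). \tag{3}$$

### 2.3 Related Problems and Methods

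Crainic, Frangioni and Gendron [8] improved the practical convergence of these relaxations with bundle methods. Akhavan Kazemzadeh et al. [1] introduced node-based relaxations, which can exceed the linear programming bound but have mixed-integer subproblems. Our subject is the work needed to reach the bounds of [11], and we do not raise their values.

The continuous relaxation of $W$ is a multicommodity flow problem. For such problems, Grigoriadis and Khachiyan [13] and Radzik [19] use $\tilde O(|P|/\varepsilon^2)$ minimum cost flows; see also Kolmogorov [17]. The closest result to ours is that of Chen, Graur and Sidford [5]. They obtain time $|P||A|^{1+o(1)}/\varepsilon$ for separable convex costs plus one maximum-congestion term, and ask whether $\tilde O(|P|/\varepsilon)$ single-commodity computations suffice. In $S$ and $E$, every arc contributes its own maximum, $f_a\max_r\ell_r(x)$, whose magnitude is unknown in advance. These formulations fall outside their model. We obtain their running time for $S$, with the number of flow computations they ask for.

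Young [22] gives nearly linear schemes with a factor $1/\varepsilon^2$ for the plant location relaxation. The covering method of Garg and Könemann [10] applies to uncapacitated cut formulations, with a bound of $\tilde O(|A|/\varepsilon^2)$ calls to a separation routine. General linear programming, for example [7], gives high accuracy with time bounds far from linear.

Our proof borrows three ideas:

- A primal regularizer weighted by the current multipliers is due to Sherman [21]. See also [16], and [2] for an entropic version.
- Counting the latest solution twice in the multiplier update is the optimistic rule of Rakhlin and Sridharan [20].
- Charging the gradients of a growing norm to its logarithm comes from online covering, in particular from Nagarajan and Shen [18].

What we add is to charge each commodity for a norm of the *entire history* of the loads. This supplies a separate scale for each arc, and pays for the error that the accelerated update incurs at that scale.

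## 3 Relaxations

### 3.1 Definitions

We assume that (2) is feasible. Let $Z^*$ be its value when $K$ is replaced by $Co(K)$, and call this problem the *convex relaxation*. For $K=\{0,1\}^A$, the value $Z^*$ is $Z(CW)$, $Z(CS)$ or $Z(CE)$ in the notation of [11].

Let $\mathcal L$ be the set of pairs $(x,y)$ with $0\le x\le b$ and $y\in K$ that satisfy the linking constraints. The flow, linking and decomposition bounds are

$$z_F(\mu)=\min_{\mathcal F\times K}\Big\{cx+fy+\sum_a\sum_{r\in\mathcal R_a}\mu_r(\ell_r(x)-y_a)\Big\}\qquad(\mu\ge0),$$

$$z_L(\pi)=\min_{\mathcal L}\{cx+fy+\pi(d-Bx)\},$$

$$z_D(\sigma,\tau)=\min_{\mathcal F\times K}\{(c+\sigma)x+(f+\tau)y\}+\min_{\mathcal L}\{-\sigma x-\tau y\}.$$

Each is a lower bound on (2). Keeping further capacity constraints in the flow subproblem, as [11] permits, can only increase them.

A pair $(x,y)$ is an *$\varepsilon$-solution* if:

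- $0\le x\le b$, and all linking constraints hold exactly;
- $y'\le y\le(1+\varepsilon)\mathbf 1$ for some $y'\in Co(K)$;
- flow conservation holds exactly, except that in $E$ the left-hand sides of (1) may lie anywhere in $[1-\varepsilon,1+\varepsilon]$.

For $W$ and $S$, the flow of an $\varepsilon$-solution can violate only the total capacities, and by a factor of at most $1+\varepsilon$.

### 3.2 Quantitative Equivalence of the Relaxations

Our main result is the following. Its proof occupies Section 4.

**Proposition 1**

*Consider a feasible instance of $W$, $S$ or $E$, with integer data in $[0,U]$ and a monotone set $K$. Let $\varepsilon,\eta\in(0,1)$ and $\Lambda=\log(nU/(\varepsilon\eta))$.*

*a) A deterministic algorithm finds multipliers $\mu,\pi,\sigma,\tau$ and an $\varepsilon$-solution $(x,y)$ such that*

$$cx+fy\le(1+\varepsilon)z_F(\mu)+\eta,\qquad z_F(\mu)\le\min\{z_L(\pi),\,z_D(\sigma,\tau)\}. \tag{4}$$

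*b) It solves $m\Lambda^{O(1)}/\varepsilon$ linear single-commodity minimum cost flow problems with $(|N|+|A|)\Lambda^{O(1)}$ arcs, and $O(\Lambda)$ such problems with $O(n)$ arcs. Their data have $\Lambda^{O(1)}$ bits. It also performs $\Lambda^{O(1)}/\varepsilon$ separable convex minimizations over $Co(K)$, to $\Lambda^{O(1)}$ bits of accuracy. The remaining work is $n\Lambda^{O(1)}/\varepsilon$.*

*c) If $K=\{0,1\}^A$, the total time is $n^{1+o(1)}\Lambda^{O(1)}/\varepsilon$.*

The lower bounds in (4) are valid for the original instance. Only the solution that certifies their quality uses the tolerance. An exactly feasible solution would in particular solve a multicommodity flow problem exactly, which is as hard as general linear programming [9].

The next proposition recovers the equalities of [11] as a limit. It also gives two cases in which $z_F(\mu)$ can be compared directly with $Z^*$.

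**Proposition 2**

*Under the assumptions of Proposition 1:*

*a) $\sup z_F=Z^*$. For $S$ and $E$, also $\sup z_L=\sup z_D=Z^*$.*

*b) For $W$ and $S$, if $u_a=\sum_pb_a^p$ on every arc, then $Z^*\le(1+\varepsilon)z_F(\mu)+\eta$.*

*c) For $W$ and $S$, suppose that the convex relaxation has a solution of cost $Z^\circ$ whose total flow is at most $(1-s)u_a$ on every arc, where $s>0$. Then $Z^*\le(1+\varepsilon)z_F(\mu)+\eta+\varepsilon Z^\circ/s$.*

**Proof:**

Let $\varepsilon$ and $\eta$ tend to zero. By (3), any limit point of the $\varepsilon$-solutions is feasible for the convex relaxation. So (4) shows that all three suprema are at least $Z^*$. The inequality $z_F\le Z^*$ is weak duality [12].

For $S$ and $E$, we use the scaling argument of [11]. Let $(x,y)$ be feasible for the convex relaxation, and write $y$ as a convex combination of points $y^i\in K$. Obtain $x^i$ by multiplying the flows on each arc $a$ by $y_a^i/y_a$; these flows vanish if $y_a=0$. Then $(x^i,y^i)\in\mathcal L$, so $(x,y)\in Co(\mathcal L)$. Hence $z_L$ and $z_D$ are at most $cx+fy$, which proves a).

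In case b), the bounds $x\le b$ imply $\ell_r(x)\le1$ for all $r$. Truncating $y$ at one therefore makes an $\varepsilon$-solution feasible.

In case c), mix the $\varepsilon$-solution with the given solution, assigning weight $\varepsilon/(\varepsilon+s)$ to the latter. The mixture respects all capacities, and we again truncate $y$ at one. $\square$

Subgradient, bundle and Dantzig–Wolfe methods usually recover a primal solution by averaging extreme solutions of the flow subproblem. Such a recovery cannot match Proposition 1.

**Proposition 3**

*For every $s\ge2$ there is an instance of $S$, with $2s+2$ arcs and data $O(s^2)$, having the following property. If an $\varepsilon$-solution satisfies (4) with $\varepsilon+\eta\le1/2$, then the flow of some commodity is not a convex combination of fewer than $s/2$ extreme flows of that commodity.*

**Proof:**

Join one origin to one destination by disjoint two-arc routes $0,1,\dots,s$. The first arc of each route $i\ge1$ has fixed cost one and design variable $y_i$. All other costs are zero, and $u_a=\sum_pb_a^p$.

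Commodity $i\ge1$ has demand $s$. Its partial capacity is $s-1$ on route $0$, $s$ on route $i$, and zero elsewhere. It therefore forces $y_i\ge1/s$. Commodity $0$ has demand one, with partial capacity one on routes $1,\dots,s$ and zero on route $0$. Spreading it evenly gives $Z^*=1$.

Each extreme flow of commodity $0$ uses a single route. If this commodity uses $t$ routes, their design variables sum to at least one. The total cost is then at least $1+(s-t)/s$. By (4) it is at most $3/2$, so $t\ge s/2$. $\square$

## 4 Algorithmic Issues

We first express a penalized version of the problem as a sum of maxima. We then present and analyze a procedure for such sums, reduce its steps to minimum cost flows, and recover the multipliers.

### 4.1 Penalized Problem

Let $X=\prod_kX_k$ be the product of the following *blocks*:

- One flow polytope for each of the $m$ flows. For $W$ and $S$, these are the factors of $\mathcal F$. For $E$, block $(p,k,l)$ consists of the flows $w^{pkl}$ and their values $q^{pkl}\in[0,o_k^p]$, with (1) omitted. Viewing $q^{pkl}$ as the flow on a return arc makes it a circulation polytope.
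- A block $y'\in Co(K)$.
- A single variable $x_0$, fixed at one.

In this section, $x$ denotes a whole point of $X$. The forms $cx$ and $\ell_r(x)$ involve only its flow components.

Given a penalty $R>0$, define a matrix $H$ whose rows are partitioned into *groups*:

- For each flow variable $j$, a group with the single row $c_jx_j$.
- For each arc $a$, a group with the rows $f_ay'_a$ and $f_a\ell_r(x)$, $r\in\mathcal R_a$.
- One *penalty group*. It contains a zero row and all rows $R(\ell_r(x)-x_0)$. For $E$, it also contains $\pm R(\ell'(q)-x_0)$ for each left-hand side $\ell'$ of (1).

Then

$$\Theta(x):=\sum_g\max_{r\in g}(Hx)_r=C(x)+R\,V(x).$$

Here $C(x)=cx+fy$ with $y_a=\max\{y'_a,\max_{r\in\mathcal R_a}\ell_r(x)\}$, and $R\,V(x)\ge0$ is the maximum over the penalty group. Both $C$ and $V$ are convex. If $V(x)\le\varepsilon$, this choice of $y$ gives an $\varepsilon$-solution of cost $C(x)$.

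### 4.2 Bounding Procedure

Sections 4.2 and 4.3 use only the following assumptions, for some $Q\ge2$. The blocks are nonempty, compact and convex, with coordinates in $[0,Q]$. The matrix $H$ has at most $Q$ rows and $Q$ columns, with entries in $[-Q,Q]$. We write $M=|H|$ for its entrywise absolute value.

Given $\theta,\eta'\in(0,1)$, set

$$L=\Big\lceil50\ln\frac{Q}{\theta\eta'}\Big\rceil,\quad T=\Big\lceil\frac{1000L^5}{\theta}\Big\rceil,\quad\kappa=306L^3,\quad\delta=\frac{\eta'}{2Q^3},\quad Y_0=Q^2\delta .$$

Then $L\ge35$, $\ln(eQ/\delta)\le L$ and $\ln(QT+1)\le L$. Define

$$\varphi(\xi)=(\xi+\delta)\ln(1+\xi/\delta)-\xi,\qquad D_\varphi(\xi',\xi)=\varphi(\xi')-\varphi(\xi)-\varphi'(\xi)(\xi'-\xi).$$

Both act coordinatewise on vectors. Since $\varphi(0)=\varphi'(0)=0$ and $\varphi''(\xi)=1/(\xi+\delta)$, we have on $[0,Q]$

$$0\le\varphi'\le L,\qquad0\le\varphi(\xi)\le L\xi,\qquad D_\varphi(\xi',\xi)\ge\frac{(\xi'-\xi)^2}{2(\xi+\xi'+\delta)}. \tag{5}$$

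Pass $t$ builds a point $x^t\in X$, one block at a time. Let $\omega_r^{t,k}$ be the contribution of the first $k$ blocks to $(Mx^t)_r$. The *scale* of group $g$ at that moment is

$$Y_g^{t,k}=\Big(Y_0^L+\sum_{s<t}\sum_{r\in g}(Mx^s)_r^L+\sum_{r\in g}(\omega_r^{t,k})^L\Big)^{1/L}.$$

We write $Y_g^t$ for its value at the end of pass $t$. The scale never decreases, and

$$(Mx^s)_r\le Y_g^t\le eQ^3\qquad(r\in g,\ s\le t\le T). \tag{6}$$

The procedure maintains row weights $\lambda^t$ that form a probability vector on each group. They are uniform for $t=1$. For $t=1,\dots,T$, it performs the following steps.

1. For each block $k$ in turn, regard $Y_g^{t,k}$ as a function of that block's variables $x_k$, and let
$$\Gamma(x_k)=\sum_{j\in\text{block }k}\Big[\Big(\sum_{s\le t}\lambda^sH+\kappa\sum_{s<t}\psi^s\Big)_jx_j+(\lambda^tM)_j\varphi(x_j)\Big]+\kappa\sum_gY_g^{t,k}.$$
Find $x_k^t\in X_k$ such that
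$$\nabla\Gamma(x_k^t)(x_k-x_k^t)\ge-\delta/Q\qquad\forall x_k\in X_k. \tag{7}$$
On block $k$, define $\psi^t$ as the gradient of $\sum_gY_g^{t,k}$ at $x_k^t$.

2. For each group, choose a power of two $\hat Y_g^t\in[Y_g^t,3Y_g^t]$, no smaller than the previous choice. Set $\gamma_g^{t+1}=100L^2\hat Y_g^t$.

3. Compute the scores
$$v^{t+1}=\sum_{s\le t}Hx^s+Hx^t-M\varphi(x^t).$$
On group $g$, take $\lambda_r^{t+1}$ proportional to $\exp(v_r^{t+1}/\gamma_g^{t+1})$.

For $r\in g$, let $\rho_r^t=\max_k(\omega_r^{t,k}/Y_g^{t,k})^{L-1}$. The output is

$$\bar x=\frac1T\sum_tx^t,\qquad\bar\lambda=\frac1T\sum_t\lambda^t,\qquad\nu=\frac1T\Big(\kappa\sum_t\rho^t+L\lambda^T\Big).$$

### 4.3 Convergence

We first show that the prices $\psi^t$ pay for the growth of the scales, although the weights $\rho^t$ that bound them have only a polylogarithmic sum.

**Proposition 4**

*a) $\sum_t\psi^tx^t\ge\sum_g(Y_g^T-Y_0)$.*

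*b) $\psi^t\le\rho^tM$, and $\sum_t\sum_{r\in g}\rho_r^t\le eL^2$ for every group $g$.*

**Proof:**

The function $\sum_gY_g^{t,k}$ is convex in $x_k$. At $x_k=0$ it equals the sum of the preceding scales. Hence $\psi_k^tx_k^t$ is at least the increase of this sum, and a) follows by telescoping.

For $j$ in block $k$,

$$\psi_j^t=\sum_g\sum_{r\in g}M_{rj}\,(\omega_r^{t,k}/Y_g^{t,k})^{L-1}\le(\rho^tM)_j .$$

Now fix $g$ and omit it from the notation. Write $(\omega_r^{t,k})^L$ as the sum of its increments. Since the scales never decrease,

$$(\rho_r^t)^{L/(L-1)}\le\sum_i\frac{(\omega_r^{t,i})^L-(\omega_r^{t,i-1})^L}{(Y^{t,i})^L},$$

where $i$ ranges over all blocks. Sum over $r\in g$ and $t$, and use $1-\xi\le-\ln\xi$ and (6):

$$\sum_{t,r}(\rho_r^t)^{L/(L-1)}\le\sum_{t,i}\Big(1-\frac{(Y^{t,i-1})^L}{(Y^{t,i})^L}\Big)\le L\ln\frac{Y^T}{Y_0}\le L^2 .$$

There are at most $QT$ terms on the left. Hölder's inequality gives $\sum_{t,r}\rho_r^t\le(QT)^{1/L}L^2\le eL^2$. $\square$

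Next we bound the error of the weight update by the final scale. Put $x^0=0$, $\lambda^0=0$, $h^t=M\varphi(x^t)$ and $D^t=MD_\varphi(x^t,x^{t-1})$. Define

$$\Omega_g=\sum_{t=1}^T\sum_{r\in g}\Big[\lambda_r^t(Hx^t)_r+(\lambda_r^t-\lambda_r^{t-1})h_r^t+\lambda_r^{t-1}D_r^t\Big].$$

**Proposition 5**

*For every group $g$, $\ T\max_{r\in g}(H\bar x)_r\le\Omega_g+\kappa Y_g^T$.*

**Proof:**

Restrict all vectors indexed by rows to $g$, and omit this index. Put $v^1=0$ and $\gamma^1=\gamma^2$. By (5) and (6),

$$|(Hx^s)_r|\le\hat Y^t,\qquad0\le h_r^s\le L\hat Y^t\qquad(s\le t). \tag{8}$$

Let $KL$ denote relative entropy, and let

$$\Phi_t=\max_\lambda\{\lambda v^t-\gamma^tKL(\lambda\|\lambda^1)\},$$

where $\lambda$ ranges over probability vectors. The expression in braces equals $\Phi_t-\gamma^tKL(\lambda\|\lambda^t)$, and is maximized at $\lambda^t$. Set $I_t=\gamma^tKL(\lambda^{t+1}\|\lambda^t)$. Since $\gamma^{t+1}\ge\gamma^t$,

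$$\Phi_{t+1}-\Phi_t\le\lambda^{t+1}(v^{t+1}-v^t)-I_t. \tag{9}$$

We have $v^{t+1}-v^t=2Hx^t-Hx^{t-1}-h^t+h^{t-1}$. Expanding both sides verifies the identity

$$\begin{aligned}\lambda^{t+1}(v^{t+1}-v^t)={}&\lambda^tHx^t+(\lambda^t-\lambda^{t-1})h^t+\Delta_t\\&+(\lambda^{t+1}Hx^t-\lambda^th^t)-(\lambda^tHx^{t-1}-\lambda^{t-1}h^{t-1}),\end{aligned} \tag{10}$$

where

$$\Delta_t=(\lambda^{t+1}-\lambda^t)H(x^t-x^{t-1})-(\lambda^{t+1}-\lambda^{t-1})(h^t-h^{t-1}).$$

The second line of (10) telescopes, and its sum over $t$ is at most $\hat Y^T$. It remains to bound $\sum_t\Delta_t$. Call pass $t$ *regular* if $t\ge3$ and $\hat Y^{t-2}=\hat Y^t$.

*Irregular passes.* By (8), $\Delta_t\le(4+2L)\hat Y^t\le4L\hat Y^t$. Each power of two occurs as $\hat Y^t$ in at most two irregular passes. These passes therefore contribute at most $16L\hat Y^T$ in total.

*Regular passes.* Write $\hat Y=\hat Y^t$, so that $\gamma^{t-1}=\gamma^t=\gamma^{t+1}=100L^2\hat Y$. By (8), the entries of $v^{t+1}-v^t$ and of $v^t-v^{t-1}$ are at most $2L\hat Y$ in absolute value. Each of the two updates thus changes a weight by a factor of at most $e^{1/(25L)}$. In particular, $\lambda^t\le2\lambda^{t-1}$ and $\lambda^{t+1}\le2\lambda^{t-1}$. Put

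$$\alpha_r=|\lambda_r^{t+1}-\lambda_r^t|+|\lambda_r^t-\lambda_r^{t-1}|,\qquad\beta_r=\sum_jM_{rj}|x_j^t-x_j^{t-1}| .$$

Taylor's formula gives $KL(\lambda'\|\lambda)\ge\sum_r(\lambda'_r-\lambda_r)^2/(2\max\{\lambda_r,\lambda'_r\})$. Hence

$$\sum_r\frac{\alpha_r^2}{\lambda_r^{t-1}}\le\frac{8(I_t+I_{t-1})}{100L^2\hat Y}.$$

By (5), (6) and the Cauchy–Schwarz inequality,

$$\beta_r^2\le2D_r^t\sum_jM_{rj}(x_j^t+x_j^{t-1}+\delta)\le6\hat YD_r^t ,$$

where we also used $\delta\sum_jM_{rj}\le Y_0\le\hat Y$. As $\varphi$ is $L$-Lipschitz, we obtain

$$\Delta_t\le2L\sum_r\alpha_r\beta_r\le\sum_r\Big(\frac{\lambda_r^{t-1}\beta_r^2}{6\hat Y}+\frac{6L^2\hat Y\alpha_r^2}{\lambda_r^{t-1}}\Big)\le\lambda^{t-1}D^t+\frac{I_t+I_{t-1}}2 .$$

Now sum (9) over $t$. Since $\Phi_1=0$, and all $I_t$ and $D^t$ are nonnegative,

$$\Phi_{T+1}\le\Omega_g+(16L+1)\hat Y^T .$$

On the other hand, taking a unit vector in the definition of $\Phi_{T+1}$ gives

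$$\Phi_{T+1}\ge T\max_r(H\bar x)_r-(1+L)\hat Y^T-100L^2\hat Y^T\ln Q .$$

The error terms in the last two inequalities sum to at most $102L^3\hat Y^T\le\kappa Y^T$. $\square$

The term $\kappa Y_g^T$ in Proposition 5 is covered by the payment in Proposition 4a). This cancellation is what frees the rate from the magnitude of the loads.

**Proposition 6**

*On every group, $\bar\lambda$ sums to one and $\nu\ge0$ sums to at most $\theta$. Moreover,*

$$\Theta(\bar x)\le\bar\lambda Hx+\nu Mx+\eta'\qquad\forall x\in X. \tag{11}$$

**Proof:**

The claim on $\bar\lambda$ is immediate. By Proposition 4b), the sum of $\nu$ on a group is at most $(\kappa eL^2+L)/T\le\theta$.

Define $\Pi_0=0$ and

$$\Pi_t(x)=\sum_{s\le t}(\lambda^sH+\kappa\psi^s)x+\lambda^tM\varphi(x).$$

By the definition of $\psi^t$, the gradient of $\Pi_t$ at $x^t$ agrees, block by block, with the gradient in (7). There are at most $Q$ blocks, so

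$$\Pi_t(x)\ge\Pi_t(x^t)+\lambda^tMD_\varphi(x,x^t)-\delta\qquad\forall x\in X. \tag{12}$$

This also holds for $t=0$. Applying it to $\Pi_{t-1}$ at the point $x^t$ gives

$$\Pi_t(x^t)-\Pi_{t-1}(x^{t-1})\ge\lambda^tHx^t+(\lambda^t-\lambda^{t-1})h^t+\lambda^{t-1}D^t+\kappa\psi^tx^t-\delta .$$

Sum over $t$, and use Propositions 4a) and 5:

$$\Pi_T(x^T)\ge\sum_g(\Omega_g+\kappa Y_g^T)-\kappa QY_0-T\delta\ge T\Theta(\bar x)-\kappa QY_0-T\delta .$$

For any $x\in X$, relations (12) and (5) and Proposition 4b) give

$$\Pi_T(x^T)\le\Pi_T(x)+\delta\le T(\bar\lambda Hx+\nu Mx)+\delta .$$

Combine these inequalities and divide by $T$. Since $\kappa\le T$, the additive error is at most $Q^3\delta+2\delta\le\eta'$. $\square$

### 4.4 Flow Subproblems

We return to the blocks of Section 4.1. Condition (7) is trivial for $x_0$. For the block $y'$, the function $\Gamma$ is separable, convex and nondecreasing. In particular, $y'=0$ is an exact minimizer when $K=\{0,1\}^A$.

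For the flow blocks we use successive piecewise linear approximations, in the spirit of Hochbaum and Shanthikumar [15].

**Proposition 7**

*For a flow block, a point satisfying (7) can be found by solving $L^{O(1)}$ linear minimum cost flow problems. Each has $(|N|+|A|)L^{O(1)}$ arcs and integer data of $L^{O(1)}$ bits. The additional time is $(|N|+|A|)L^{O(1)}$.*

**Proof:**

Call a number *moderate* if it is at most $2^{L^{O(1)}}$. Since all scales are at least $Y_0$, the first and second derivatives of $\Gamma$ have moderate bounds.

Suppose that $x_k^t$ minimizes $\Gamma$ within $\zeta<1$. Move a fraction $\sqrt\zeta$ of the way towards any $x_k\in X_k$. Taylor's formula shows that the left-hand side of (7) is at least $-\sqrt\zeta$ times a moderate number. It therefore suffices to minimize $\Gamma$ within some $\zeta$ whose inverse is moderate. The same argument applies to the block $y'$.

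*Reduction to separable costs.* Each row contains at most one variable of the flow block. So does each group other than the penalty group. Consequently,

$$\Gamma(x)=\sum_jg_j(x_j)+\kappa\,\Sigma(x)^{1/L},$$

where the $g_j$ are convex, and $\Sigma$ is a sum of $L$-th powers of nonnegative affine functions of at most one variable each. We have

$$\Sigma^{1/L}=\min_{Y_0\le Y\le3Q^3}\Big\{\Big(1-\frac1L\Big)Y+\frac{\Sigma}{LY^{L-1}}\Big\}.$$

Substituting the expression in braces into $\Gamma$ gives a function that is jointly convex in $(x,Y)$, because $\xi^L/Y^{L-1}$ is the perspective of $\xi^L$. For fixed $Y$ it is separable. Its minimum over $x$ is a convex function of $Y$ with a moderate Lipschitz constant.

Apply ternary search to this function of $Y$. If its values are known within $\zeta'$, convexity shows that discarding an outer third raises the minimum over the remaining interval by at most $2\zeta'$. Thus $L^{O(1)}$ separable problems suffice, each solved to $L^{O(1)}$ bits.

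*Reduction to linear costs.* Let $g=\sum_jg_j$ now denote one of these separable convex costs. Choose a grid step $\epsilon_0=2^{-L^{O(1)}}$ that is a power of two. By integrality of flow polytopes, every feasible flow is within $\epsilon_0$, in each coordinate, of a feasible grid flow. Since $g$ has a moderate Lipschitz constant, a best grid flow $x^*$ is accurate enough.

Given a feasible grid flow $x$, let $\hat g_j\ge g_j$ be the piecewise linear interpolation of $g_j$ at the following points: the two ends of its interval, $x_j$, and those points $x_j\pm2^i\epsilon_0$ ($i\ge0$) that lie in the interval. Minimizing $\hat g=\sum_j\hat g_j$ is a linear flow problem with $L^{O(1)}$ parallel arcs per variable. It has an optimal solution $x^+$ on the grid.

If $\xi=x_j^*-x_j\ne0$, there is a breakpoint $x_j+\xi'$ with $1/2\le\xi'/\xi\le1$. Convexity of $\hat g_j$, and then of $g_j$, gives

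$$\hat g_j(x_j+\xi/2)-g_j(x_j)\le\frac{\xi}{2\xi'}\big(g_j(x_j+\xi')-g_j(x_j)\big)\le\frac{g_j(x_j^*)-g_j(x_j)}2 .$$

Therefore

$$g(x^+)\le\hat g(x^+)\le\hat g\big((x+x^*)/2\big)\le\big(g(x)+g(x^*)\big)/2 .$$

Each linear problem halves the error. Starting from any integer feasible flow, $L^{O(1)}$ iterations suffice.

*Precision and time.* Rounding the slopes to $L^{O(1)}$ bits adds a negligible error at each iteration, and the halving keeps the accumulated error below twice that amount. Scaling then makes all data integers. The quantities $\lambda^t$ and $\psi^t$ are defined exactly from the points and powers of two already chosen. They need only be evaluated to $L^{O(1)}$ bits to ensure (7) for the exact $\Gamma$, so evaluation errors do not propagate.

Finally, each variable other than $x_0$ occurs in $O(1)$ rows. We maintain running sums for each row and each group. The maximum defining $\rho_r^t$ is attained at a block that meets row $r$, unless it is zero. A block therefore requires work only on its own rows and their groups. $\square$

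### 4.5 Recovery of the Multipliers

**Proof of Proposition 1:**

Set $\theta=\varepsilon/4$ and $\eta'=\eta/3$, and note that $Z^*\le2nU^2$. Run the procedure for $O(\Lambda)$ consecutive powers of two $R$. Take the smallest to be at most $\eta/3$, and the largest to be at least $(4nU^2+1)/(2\theta)$. We may take $Q$ polynomial in $nU/(\varepsilon\eta)$, so that $L=O(\Lambda)$.

*Multipliers for one penalty.* Fix $R$, and call the output point $x_R$. Give each row the weight $(\bar\lambda+\nu)/(1+\theta)$. Let $\alpha_a$ and $\alpha_r$ be $f_a$ times the weights of the rows $f_ay'_a$ and $f_a\ell_r$. Let $\beta_r$ be $R$ times the weight of the row $R(\ell_r-x_0)$. By Proposition 6,

$$\alpha_a+\sum_{r\in\mathcal R_a}\alpha_r\le f_a .$$

Put $\mu_r^R=\alpha_r+\beta_r$.

Evaluate (11) at a point of $X$ given by an arbitrary flow in $\mathcal F$ and an arbitrary $y'\in K$. The rows coming from (1) have value $0$ in $H$ and $2R$ in $M$. The row $R(\ell_r-x_0)$ has value $R(\ell_r(x)-1)+2R$ in $M$. Hence

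$$\Theta(x_R)\le(1+\theta)\Big[cx+\sum_a\Big(\alpha_ay'_a+\sum_{r\in\mathcal R_a}\big(\mu_r^R\ell_r(x)-\beta_r\big)\Big)\Big]+2\theta R+\eta' .$$

Since $0\le y'_a\le1$,

$$\alpha_ay'_a-\sum_{r\in\mathcal R_a}\beta_r\le\Big(f_a-\sum_{r\in\mathcal R_a}\mu_r^R\Big)y'_a .$$

The bracket is thus at most the objective that defines $z_F(\mu^R)$. Minimizing over $\mathcal F\times K$ yields

$$C(x_R)+R\,\big(V(x_R)-2\theta\big)\le(1+\theta)z_F(\mu^R)+\eta' . \tag{13}$$

*Choice of the penalty.* Let $\mu$ maximize $z_F$ among the vectors $\mu^R$ and $0$. Then $0\le z_F(\mu)\le Z^*$. Put

$$\tilde z=(1+\theta)z_F(\mu)+\eta',\qquad e_R=V(x_R)-2\theta\ge-2\theta .$$

By (13), $C(x_R)+Re_R\le\tilde z$ for every $R$. Since $C\ge0$, the largest penalty has $e_R\le2\theta$.

If the smallest penalty also has $e_R\le2\theta$, its point satisfies $V\le\varepsilon$ and $C\le\tilde z+\eta/3$, and we return it.

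Otherwise, there is an $R$ with $e_R>2\theta\ge e_{2R}$. Choose $s\in[0,1]$ with $se_R+(1-s)e_{2R}=2\theta$, and return $x=sx_R+(1-s)x_{2R}$. By convexity, $V(x)\le4\theta=\varepsilon$, and

$$C(x)\le\tilde z-R\big(se_R+2(1-s)e_{2R}\big)=\tilde z-R\big(2\theta+(1-s)e_{2R}\big)\le\tilde z .$$

In both cases we obtain an $\varepsilon$-solution of cost at most $(1+\varepsilon)z_F(\mu)+2\eta/3$. The function $z_F$ has a Lipschitz constant polynomial in $nU$. The remaining $\eta/3$ therefore allows us to round the candidate multipliers so that all Lagrangean routing costs are dyadic numbers of $\Lambda^{O(1)}$ bits.

*The other two duals.* Define $\sigma$ and $\tau$ by $\sigma x=\sum_r\mu_r\ell_r(x)$ and $\tau_a=-\sum_{r\in\mathcal R_a}\mu_r$. This is the usual transfer of multipliers of Guignard and Kim [14]. On $\mathcal L$ we have $\sigma x+\tau y\le0$, so $z_D(\sigma,\tau)\ge z_F(\mu)$.

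Let $\pi$ be optimal node potentials for $\min\{(c+\sigma)x:x\in\mathcal F\}$. For $(x,y)\in\mathcal L$, linear programming duality gives

$$cx+fy+\pi(d-Bx)\ge(c+\sigma)x+\pi(d-Bx)+(f+\tau)y\ge z_F(\mu).$$

Thus $z_L(\pi)\ge z_F(\mu)$, which completes a).

*Work.* There are $O(\Lambda^6/\varepsilon)$ passes in all, and Proposition 7 bounds the work for each flow block. Evaluating each $z_F(\mu^R)$ takes one flow problem with $O(n)$ arcs and one linear minimization over $Co(K)$.

The potentials are obtained from shortest distances from an artificial root in the residual network of an optimal flow. One further minimum cost flow finds these distances: send one unit from the root to every node, with capacities too large to bind. The arcs it uses are tight and reach all nodes. This proves b).

Van den Brand et al. [3], derandomizing Chen et al. [6], solve minimum cost flow exactly and deterministically on a network with $h$ arcs and integer data, in time $h^{1+o(1)}$ times a polynomial in the bit length of the data. When $K=\{0,1\}^A$, the minimizations over $Co(K)$ are solved by inspection. Part c) follows from b). $\square$

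## 5 Conclusions and Perspectives

We have shown that the equivalence theorem of [11] holds with a rate. Up to the tolerances of an $\varepsilon$-solution, all three Lagrangean bounds are matched by a fractional design after $\tilde O(1/\varepsilon)$ passes through the commodities. This holds for the weak, strong and extended formulations, with or without monotone knapsack inequalities. Several questions remain open:

- The constants and logarithmic factors are large, and we have run no experiments. A comparison with bundle methods [8] and potential function methods [4] would require a tuned implementation.
- In the extended formulation, equations (1) hold only approximately. We do not know whether they can be kept exact at the same cost.
- The node-based duals of [1] couple their subproblems differently. It would be useful to obtain a similar bound on the number of passes for them.
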